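\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Tolerance Thresholds for a Spectral Proximal DC Algorithm with Nonmonotone Line Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu and Sun proved that a proximal Barzilai--Borwein algorithm for minimizing $f+g_1-g_2$ converges when $g_1$ or $g_2$ is smooth. Their line-search tolerance $\nu_n$ makes the method eventually monotone. We allow both convex components to be nonsmooth and study tolerances $\nu_n=O(n^{-p})$, under which the objective may increase infinitely often. Under the Kurdyka--\L ojasiewicz property, bounded iterates have finite length if $p>2$. Our main result is that $p>1$ suffices for convergence when the data are semialgebraic and $g_1$ is polyhedral or, more generally, piecewise quadratic with scalar Hessians. The length may then be infinite. These conditions are exact: for a finite convex semialgebraic $g_1$ in dimension at least two, convergence is guaranteed if and only if $p>1$ when $g_1$ has this form, and if and only if $p>2$ when it does not.
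\end{abstract}

\paragraph{MSC codes.} 65K05, 90C26, 49J52, 03C64

\section{Introduction}
Consider the difference-of-convex (DC) program
\begin{equation}\label{eq:E}
\min_{x\in\R^d}E(x)=f(x)+g_1(x)-g_2(x).
\end{equation}
Throughout, $\nabla f$ is $L$-Lipschitz with $L>0$, $g_1$ is proper, closed and convex, and $g_2$ is finite and convex. A point $x$ is \emph{critical} if $\nabla f(x)+\partial g_1(x)$ meets $\partial g_2(x)$.

The method pBBDCA of Wu and Sun \cite{WS} computes a proximal direction $d^n$ with a Barzilai--Borwein (BB) parameter \cite{BB}. It then backtracks along $d^n$ until an Armijo test holds up to a tolerance $\nu_n$. Their main theorems give finite length for this method and two extrapolated variants under the Kurdyka--\L ojasiewicz (KL) property. One of $g_1,g_2$ must have a locally Lipschitz gradient, and in four of the six cases a KL exponent is required. The tolerance is $\nu_n=\omega\|d^n\|^2/(n+1)$, so pBBDCA is monotone after finitely many steps.

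A classical way to retain nonmonotonicity is to prescribe a summable tolerance \cite{LF}; the order $n^{-1.1}$ is used, for instance, in \cite{Lor}. For a boosted DC algorithm with summable tolerances, Ferreira, Santos and Souza \cite{FSS} show that cluster points are critical. Convergence of the whole sequence is harder. The KL theory of descent methods \cite{ABS} has been extended to max-type and averaged line searches \cite{QGLL,QZH}, whose slack is determined by earlier decrease. It has also been extended to additive errors \cite{SJCZ,QMLM}. With step sizes bounded away from zero, those arguments require $\nu_n=O(n^{-p})$ with $p>2$. No finite-length argument can reach $p=2$, even for a one-dimensional quadratic (Remark~\ref{rem:length}). The closest work that does without finite length concerns the subgradient method. Using Lipschitz stratifications, Lai and Song \cite{LS} prove convergence for steps of order $1/n$, and Chzhen and Schechtman \cite{CS} obtain rates. Their analyses use small step sizes, whereas the step sizes here stay bounded away from zero.

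Our contributions are the following.
\begin{itemize}
\item \textbf{Two nonsmooth components.} Theorem~\ref{thm:KL} gives finite length for $p>2$. It needs no smoothness of $g_1$ or $g_2$, no KL exponent, and no restart or safeguard for the extrapolation. It contains the finite-length conclusions of all six global convergence theorems of \cite{WS}.
\item \textbf{Convergence for every $p>1$.} Theorem~\ref{thm:main}, the main result, gives convergence of the unextrapolated method at a polynomial rate when the data are tame and $g_1$ is piecewise isotropic (Definition~\ref{def:iso}). This class includes $\mu\|x\|_1$ and $\mu\|x\|^2$, the two choices of $g_1$ in the applications of \cite{WS}. The key estimate is that $N$ steps with tolerance $\nu$ raise the objective by at most $O(\nu N^\varepsilon)$ for every $\varepsilon>0$, rather than $\nu N$.
\item \textbf{Exact thresholds.} Theorem~\ref{thm:sharp} determines the admissible $p$ for every finite convex semialgebraic $g_1$ when $d\ge2$. The threshold is $1$ if $g_1$ is piecewise isotropic and $2$ otherwise. Both endpoints can fail for the BB rule itself.
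\end{itemize}

Section~\ref{sec:alg} describes the algorithm. Sections~\ref{sec:KL} and~\ref{sec:main} prove the two convergence theorems, Section~\ref{sec:sharp} proves sharpness, and Section~\ref{sec:end} concludes.

\section{The Algorithmic Framework}\label{sec:alg}

\begin{algorithm}[H]
\caption{Proximal DC algorithm with relaxed line search}\label{alg}
\begin{algorithmic}[1]
\State Fix $x^{-1}=x^0\in\operatorname{dom}g_1$, $0<\alpha_{\min}\le\alpha_{\max}$, $0<\eta<1/\alpha_{\max}$, $\rho\in(0,1)$, $\bar\beta\ge0$. Repeat the following for $n=0,1,\dots$
\State Choose $\alpha_n\in[\alpha_{\min},\alpha_{\max}]$, $\beta_n\in[0,\bar\beta]$ and $\xi^n\in\partial g_2(x^n)$. With $y^n=x^n+\beta_n(x^n-x^{n-1})$, set
\[
u^n=\argmin_x\Big\{\ip{\nabla f(y^n)-\xi^n}{x}+\frac{\|x-y^n\|^2}{2\alpha_n}+g_1(x)\Big\},\qquad d^n=u^n-x^n.
\]
\State Choose $\nu_n\ge0$, with $\nu_n>0$ if $\beta_nd^n\neq0$. Let $\lambda_n$ be the largest $\lambda\in\{1,\rho,\rho^2,\dots\}$ with
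\begin{equation}\label{eq:LS}
E(x^n+\lambda d^n)\le E(x^n)-\eta\lambda\|d^n\|^2+\nu_n.
\end{equation}
\State Set $x^{n+1}=x^n+\lambda_nd^n$.
\end{algorithmic}
\end{algorithm}

In pBBDCA, $\beta_n=0$ and $\alpha_{n+1}$ is the projection onto $[\alpha_{\min},\alpha_{\max}]$ of
\begin{equation}\label{eq:BB}
\frac{\|x^{n+1}-x^n\|^2}{\ip{x^{n+1}-x^n}{\nabla f(x^{n+1})-\nabla f(x^n)}},
\end{equation}
with $\alpha_{n+1}=\alpha_{\max}$ if the denominator is not positive. The extrapolated variants of \cite{WS}, where $f$ is convex, arise on replacing $(f,g_1)$ by $(0,f+g_1)$. Their restart and safeguard are particular rules for choosing $\beta_n$.

We consider tolerances satisfying
\begin{equation}\tag{T$_p$}\label{eq:T}
\nu_n\le\epsilon_n\|d^n\|^2+\omega n^{-p}\quad(n\ge1),\qquad \epsilon_n\to0,\quad\omega>0.
\end{equation}
The tolerance of \cite{WS} satisfies \eqref{eq:T} for every $p$.

\begin{definition}[KL function]
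A proper lower semicontinuous function $F$, with limiting subdifferential $\partial F$, is a \emph{KL function} if the following holds whenever $0\in\partial F(\bar z)$. There is a concave $\psi\in C[0,s_0)\cap C^1(0,s_0)$ with $\psi(0)=0$ and $\psi'>0$ such that
$\psi'(F(z)-F(\bar z))\dist(0,\partial F(z))\ge1$
for all $z$ near $\bar z$ with $0<F(z)-F(\bar z)<s_0$.
\end{definition}

\begin{definition}[Piecewise isotropic function]\label{def:iso}
A convex function $g:\R^d\to\R$ is \emph{piecewise isotropic} if there are finitely many quadratics $q_i$ with $\nabla^2q_i=\mu_iI$ such that $g(x)\in\{q_i(x)\}_i$ for every $x$.
\end{definition}

Every finite polyhedral convex function is piecewise isotropic. We work under one of two assumptions.

\begin{assumption}\label{as:KL}
Either $\mathcal E(x,\xi)=f(x)+g_1(x)-\ip x\xi+g_2^*(\xi)$ is a KL function, or $g_2$ has a locally Lipschitz gradient and $E$ is a KL function.
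\end{assumption}

\begin{assumption}\label{as:tame}
The function $g_1$ is the sum of a piecewise isotropic function $g$ and the indicator of a polyhedron $P$. The restrictions of $f,g,g_2$ to balls are definable in a polynomially bounded o-minimal structure on the real field.
\end{assumption}

The reader may take ``definable'' to mean ``semialgebraic''. The globally subanalytic structure also admits every real-analytic $f$. Semialgebraic data always satisfy Assumption~\ref{as:KL}; see \cite{ABS}. Below, $C$ denotes a positive constant that may change from line to line.

\section{Convergence Analysis under Assumption \ref{as:KL}}\label{sec:KL}
This section combines three known devices: the function $\mathcal E$ \cite{LPT}, a KL inequality at the trial point \cite{BOPR,WS}, and the addition of the error tail to a Lyapunov sequence \cite{SJCZ,QMLM}. Put $a_n=\|x^{n+1}-x^n\|$ and
\begin{gather*}
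w^n=\xi^n-\nabla f(y^n)-(u^n-y^n)/\alpha_n\in\partial g_1(u^n),\qquad
B_n=g_1(x^n)-g_1(u^n)+\ip{w^n}{d^n}\ge0,\\
r^n=\nabla f(x^n)-\xi^n+w^n+d^n/\alpha_n .
\end{gather*}
Then $r^n=\nabla f(x^n)-\nabla f(y^n)+(y^n-x^n)/\alpha_n$, so $\|r^n\|\le C\beta_na_{n-1}$.

\begin{lemma}\label{lem:step}
For $\lambda\in(0,1]$,
\begin{equation}\label{eq:step}
E(x^n+\lambda d^n)\le E(x^n)-\lambda B_n-\lambda\Big(\frac1{\alpha_n}-\frac{L\lambda}2\Big)\|d^n\|^2+\lambda\ip{r^n}{d^n}.
\end{equation}
The line search terminates and $\|d^n\|\le C(a_n+a_{n-1})$. There is $\lambda_{\min}>0$ such that $\lambda_n\ge\lambda_{\min}$ whenever $\beta_n=0$.
\end{lemma}
\begin{proof}
The descent lemma and the convexity of $g_1,g_2$ bound $E(x^n+\lambda d^n)-E(x^n)$ by
\[
\lambda\ip{\nabla f(x^n)-\xi^n}{d^n}+\lambda\big(g_1(u^n)-g_1(x^n)\big)+\tfrac12L\lambda^2\|d^n\|^2,
\]
which gives \eqref{eq:step}. Let $\sigma=1/\alpha_{\max}-\eta$. If $\|r^n\|\le\sigma\|d^n\|/2$, every $\lambda\le\min\{1,\sigma/L\}$ is accepted. Then $\lambda_n\ge\lambda_{\min}:=\min\{1,\rho\sigma/L\}$ and $\|d^n\|\le a_n/\lambda_{\min}$. Otherwise $\beta_n>0$ and $\|d^n\|\le Ca_{n-1}$. In that case $d^n=0$ or $\nu_n>0$, so all small $\lambda$ are accepted.
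\end{proof}

\begin{lemma}\label{lem:lyap}
Let \eqref{eq:T} hold with $p>1$, and set
\[
\mathcal L_n=E(x^n)+\frac\eta2a_{n-1}^2+(\omega+1)\sum_{k\ge n}k^{-p},\qquad D_n=\mathcal L_n-\mathcal L_{n+1}.
\]
For all large $n$,
\begin{equation}\label{eq:D}
a_n^2+a_{n-1}^2+\|d^n\|^2+B_n+n^{-p}\le CD_n.
\end{equation}
In particular, $\{x^n\}$ is bounded if $E$ is level-bounded. If $\{x^n\}$ is bounded, then $\mathcal L_n$ and $E(x^n)$ have a common limit $\zeta$, and every cluster point is critical with value $\zeta$.
\end{lemma}
\begin{proof}
Since $\lambda_n\|d^n\|^2\ge a_n^2$, the line search and Lemma~\ref{lem:step} give, for large $n$,
\[
D_n\ge\tfrac\eta2(a_n^2+a_{n-1}^2)-\epsilon_n\|d^n\|^2+n^{-p}\ge\tfrac\eta4(a_n^2+a_{n-1}^2)+n^{-p}.
\]
If $\lambda_n=1$, then $E(x^n)-E(u^n)\le D_n+\frac\eta2a_n^2$. If $\lambda=1$ is rejected, then $E(x^n)-E(u^n)\le\eta\|d^n\|^2$. In both cases \eqref{eq:step} with $\lambda=1$ yields $B_n\le CD_n$. This proves \eqref{eq:D}.

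Suppose $\{x^n\}$ is bounded. Then $\mathcal L_n$ is bounded below, so it converges, $D_n\to0$, and $\mathcal L_n-E(x^n)\to0$. The sequences $\xi^n$ and $w^n=\xi^n-\nabla f(x^n)+o(1)$ are bounded. If $(x^n,\xi^n)\to(\bar x,\bar\xi)$ along a subsequence, then $\bar\xi\in\partial g_2(\bar x)$ and $\bar\xi-\nabla f(\bar x)\in\partial g_1(\bar x)$. Lower semicontinuity and $g_1(u^n)\le g_1(\bar x)+\ip{w^n}{u^n-\bar x}$ give $g_1(u^n)\to g_1(\bar x)$ along this subsequence. As $B_n\to0$, it follows that $E(\bar x)=\zeta$.
\end{proof}

\begin{theorem}\label{thm:KL}
Suppose Assumption~\ref{as:KL} and \eqref{eq:T} hold with $p>2$. Then every bounded sequence generated by Algorithm~\ref{alg} has finite length and converges to a critical point.
\end{theorem}
\begin{proof}
The definitions and \eqref{eq:D} give
\[
\mathcal E(u^n,\xi^n)-E(x^n)=-B_n+\ip{r^n}{d^n}+O(\|d^n\|^2)=O(D_n).
\]
Moreover, $(\nabla f(u^n)+w^n-\xi^n,-d^n)\in\partial\mathcal E(u^n,\xi^n)$ has norm $O(\sqrt{D_n})$. If $\nabla g_2$ is locally Lipschitz, the same two estimates hold for $E(u^n)$ and $\nabla f(u^n)+w^n-\nabla g_2(u^n)\in\partial E(u^n)$.

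Let $h_n$ be $\mathcal E(u^n,\xi^n)-\zeta$ or $E(u^n)-\zeta$, according to the case of Assumption~\ref{as:KL}. By the proof of Lemma~\ref{lem:lyap}, the corresponding compact cluster set consists of stationary points with value $\zeta$. The uniformized KL property \cite[Lemma~6]{BST} therefore provides one $\psi$ such that $C\psi'(h_n)\sqrt{D_n}\ge1$ for all large $n$ with $h_n>0$.

Put $l_n=\mathcal L_n-\zeta>0$. By \eqref{eq:D}, for large $n$,
\[
l_n\le h_n+CD_n+Cn^{1-p}\le h_n+CD_n^{1-1/p}.
\]
Thus $h_n\ge l_n/2$ or $l_n^{p/(p-1)}\le CD_n$. In either case $D_n^{-1/2}\le C\chi(l_n)$, where $\chi(s)=\psi'(s/2)+s^{-p/(2p-2)}$. This function is nonincreasing, and it is integrable at $0$ because $p>2$. Hence
\[
a_n\le C\sqrt{D_n}\le C\chi(l_n)(l_n-l_{n+1})\le C\int_{l_{n+1}}^{l_n}\chi(s)\,ds
\]
is summable. The limit is critical by Lemma~\ref{lem:lyap}.
\end{proof}

\section{Convergence Analysis under Assumption \ref{as:tame}}\label{sec:main}
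In this section Assumption~\ref{as:tame} holds, $\beta_n=0$, and \eqref{eq:T} holds with $p>1$. We fix a run contained in an open ball $\Omega$ and write $\zeta=\lim E(x^n)$.

The step lengths need not be summable, so the proof must use cancellation between steps. We do this by summing the steps against Lipschitz vector fields adapted to $E$.

\subsection{Auxiliary results}
We use the monotonicity theorem, $C^1$ cell decomposition, uniform finiteness and definable choice \cite{vdD}, together with three further results.
\begin{itemize}
\item[(F1)] \emph{Preparation} \cite{vdDS}. For a definable $\varphi:\R^k\times\R\to\R$, the domain is covered by finitely many definable sets on each of which $\varphi(a,s)=A(a)|s-\theta(a)|^rU(a,s)$, with a constant $r\in\R$, $s\ne\theta(a)$ and $\frac12<U<\frac32$.
\item[(F2)] \emph{Definability of types over $\R$} \cite{MS}. Let $(S_\pi)$ be a definable family of sets, $(\pi_k)$ a sequence of parameters, and $\mathcal U$ an ultrafilter on $\mathbb N$. Then $\{z:z\in S_{\pi_k}\text{ for $\mathcal U$-most }k\}$ is definable. Here ``$\mathcal U$-most'' means that the set of such $k$ belongs to $\mathcal U$.
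\item[(F3)] \emph{Lipschitz selection} \cite[Theorem~1.2]{FS}. Let $y_1,\dots,y_N\in\R^d$, not necessarily distinct, and let $K_i\subset\R^d$ be compact and convex. Suppose that on every set of at most $2^d$ indices one can choose $X_i\in K_i$ with $\|X_i-X_j\|\le\Lambda\|y_i-y_j\|$. Then one can do so on all indices, with $\Lambda$ multiplied by a constant depending only on $d$.
\end{itemize}
Derivative bounds of the following type are standard in the construction of Lipschitz stratifications \cite{Par,NV}.

\begin{lemma}\label{lem:log}
Let $\varphi:\R^k\times\R\to\R$ be definable.
\begin{itemize}
\item[\rm(i)] For each $\delta>0$ there is $C$ such that, for every $a$, the derivative $\partial_s\varphi(a,s)$ exists and satisfies $|\partial_s\varphi|\le C|\varphi|$ for all $s\in[0,1]$ outside a set of measure less than $\delta$.
\item[\rm(ii)] There is $C$ such that, for every $a$, either $\varphi(a,s)=0$ for all small $s>0$, or $|\varphi(a,s)|\asymp s^r$ and $s\,\partial_s\varphi/\varphi\to r$ as $s\downarrow0$, for some $|r|<C$.
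\end{itemize}
\end{lemma}
\begin{proof}
There is $J$ such that, for every $a$, the interval $[0,1]$ splits into finitely many points and at most $J$ open intervals on which $\varphi(a,\cdot)$ is $C^1$, monotone and of the form (F1). On each of these, $\varphi$ vanishes or $\log|\varphi|$ is monotone. In the second case, delete the points within $\delta'=\delta/(4J)$ of the endpoints. Since $\theta(a)$ lies outside the interval, the integral of $|\partial_s\varphi/\varphi|$ over the remainder is at most $|r|\log(1+1/\delta')+\log3$. Markov's inequality gives (i).

For (ii), on the interval adjacent to $0$ we have $\varphi=0$ or $|\varphi|\asymp s^r$, where $r$ is zero or one of the finitely many exponents in (F1). The definable function $s\,\partial_s\varphi/\varphi$ has a limit in $[-\infty,\infty]$, and l'H\^opital's rule identifies it with $\lim\log|\varphi|/\log s=r$.
\end{proof}

\subsection{Reduction to chains}
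Write $P=\{x:\ell_j(x)\le0\text{ for all }j\}$ with finitely many affine $\ell_j$. Keep only those $q_i$ that agree with $g$ on a nonempty open set, so that $\mu_i\ge0$. Let $Z$ be the definable set of triples $(x,v,b)$ such that $x\in\Omega\cap P$ and
\begin{equation}\label{eq:Z}
\begin{aligned}
v&=\nabla f(x)-\xi+\sum_i\theta_i\nabla q_i(x)+\sum_j\theta_j'\nabla\ell_j,\\
b&=\sum_i\theta_i|g(x)-q_i(x)|+\sum_j\theta'_j|\ell_j(x)|
\end{aligned}
\end{equation}
for some $\xi\in\partial g_2(x)$ and $\theta_i,\theta_j'\ge0$ with $\sum_i\theta_i=1$. Let $\mathcal A$ be the finite collection of the functions $g-q_i$ and $\ell_j$.

The set $Z$ satisfies an approximate chain rule. Let $x(\cdot)$ be a curve in $\Omega\cap P$. Suppose that $x$, $g_2\circ x$ and all $A\circ x$, $A\in\mathcal A$, are differentiable at $s$, with $|(A\circ x)'|\le C|A\circ x|$ there. Then
\begin{equation}\label{eq:chainrule}
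|(E\circ x)'(s)-\ip v{x'(s)}|\le Cb\qquad\text{whenever }(x(s),v,b)\in Z.
\end{equation}
Indeed, $s$ minimizes $g_2(x(\cdot))-\ip\xi{x(\cdot)}$, so $(g_2\circ x)'=\ip\xi{x'}$ at $s$. The difference in \eqref{eq:chainrule} therefore equals $\sum_i\theta_i((g-q_i)\circ x)'-\sum_j\theta_j'(\ell_j\circ x)'$.

Given constants $0<t_-\le t_+$ and $0<c\le\frac12$, call $x_0,\dots,x_N\in\Omega\cap P$ a \emph{$\nu$-chain}, where $\nu>0$, if for each $i<N$
\[
x_{i+1}=x_i-t_iv_i,\qquad E(x_{i+1})\le E(x_i)-ct_i(\|v_i\|^2+b_i)+\nu,
\]
with $(x_i,v_i,b_i)\in Z$ and $t_i\in[t_-,t_+]$. We write $e_i=E(x_i)$, $s_i=t_0+\dots+t_{i-1}$ and $\tau=s_N$. Summation and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:trivial}
e_N-e_0+c\,\frac{\|x_N-x_0\|^2}{\tau}+c\sum_{i<N}t_ib_i\le N\nu.
\end{equation}

\begin{lemma}\label{lem:chain}
The constants $t_\pm,c$ can be chosen so that $x^m,\dots,x^n$ is an $\omega m^{-p}$-chain for all large $m$ and all $n>m$.
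\end{lemma}
\begin{proof}
The set $\partial g(u)$ is the convex hull of the $\nabla q_i(u)$ for which $u\in\operatorname{cl}\operatorname{int}\{g=q_i\}$ \cite[Proposition~4.3.1]{Sch}. Hence
\[
w^n=\sum_i\theta_i\nabla q_i(u^n)+\sum_j\theta_j'\nabla\ell_j
\]
with weights as in \eqref{eq:Z}, where the indices involved satisfy $q_i(u^n)=g(u^n)$, $\nabla q_i(u^n)\in\partial g(u^n)$ and $\ell_j(u^n)=0$. Define $v_n,b_n$ by \eqref{eq:Z} at $(x^n,\xi^n)$ with these weights, and let $\bar\mu=\sum_i\theta_i\mu_i$. Since $r^n=0$ and $\nabla q_i(u^n)-\nabla q_i(x^n)=\mu_id^n$,
\[
v_n=-(1/\alpha_n+\bar\mu)d^n .
\]
Thus $t_n=\lambda_n/(1/\alpha_n+\bar\mu)$ lies in a fixed interval $[t_-,t_+]\subset(0,\infty)$. Also,
\[
B_n=\sum_i\theta_i\Big[g(x^n)-q_i(x^n)+\frac{\mu_i}2\|d^n\|^2\Big]+\sum_j\theta_j'|\ell_j(x^n)|,
\]
and each bracket is nonnegative by the subgradient inequality. So $b_n\le B_n+C\|d^n\|^2$.

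Let $G_n=E(x^n)-E(x^{n+1})+\omega n^{-p}$. For large $n$ the line search gives $\eta\lambda_{\min}\|d^n\|^2\le2G_n$, and \eqref{eq:step} gives $\lambda_{\min}B_n\le G_n+\frac L2\|d^n\|^2$. Therefore $t_n(\|v_n\|^2+b_n)\le CG_n$.
\end{proof}

We fix these constants and an exponent $\varepsilon\in(0,\frac12]$. The next lemma is a discrete form of Young's estimate for Riemann sums \cite{Young}.

\begin{lemma}\label{lem:young}
Let $s_0<\dots<s_N$ be numbers whose consecutive gaps have pairwise ratios at most $t_+/t_-$, and let $\tau=s_N-s_0$. Suppose that points $x_i$ and reals $e_i$ satisfy, for some $H\ge0$,
\begin{equation}\label{eq:H}
e_j-e_i+c\,\frac{\|x_j-x_i\|^2}{s_j-s_i}\le H(s_j-s_i)^\varepsilon\qquad(i<j).
\end{equation}
If vectors $X_0,\dots,X_{N-1}$ satisfy $\|X_i-X_j\|\le\Lambda\|x_i-x_j\|$, then
\[
\Big|\sum_{i<N}\ip{X_i}{x_{i+1}-x_i}-\ip{X_0}{x_N-x_0}\Big|\le C\Lambda\tau\big(|e_N-e_0|+H\tau^\varepsilon\big),
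\]
where $C$ depends only on $\varepsilon$, $c$ and $t_+/t_-$.
\end{lemma}
\begin{proof}
For $l=2^k<N$, cut the steps into consecutive blocks of $l$ steps, the last possibly shorter. There are at most $2N/l$ blocks $[i,j]$, each of duration at most $\tau_l=(t_+/t_-)\tau l/N$. By \eqref{eq:H},
\[
V_l:=\sum_{[i,j]}\|x_j-x_i\|^2\le\frac{\tau_l}c\Big(e_0-e_N+\frac{2N}lH\tau_l^\varepsilon\Big)
\le C\Big(\frac lN\Big)^{\varepsilon}\tau\big(|e_N-e_0|+H\tau^\varepsilon\big).
\]
Merging adjacent blocks $[i,j]$ and $[j,j']$ changes $\sum_{[i,j]}\ip{X_i}{x_j-x_i}$ by $\ip{X_i-X_j}{x_{j'}-x_j}$. Passing from $l$ to $2l$ thus changes this sum by at most $\Lambda V_l$. Summing over $k$ proves the claim.
\end{proof}

\subsection{Lipschitz test fields}
We need test fields that survive an arbitrary rescaling of space and energy. For $\pi=(\bar x,\bar e,R,h)$ with $R,h>0$, put
\[
Z_\pi=\Big\{\Big(\frac{x-\bar x}R,\ \frac{E(x)-\bar e}h,\ \frac{Rv}h,\ \frac bh\Big):(x,v,b)\in Z\Big\}.
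\]
Call $(X_0,\sigma)\in\R^{d+1}$ \emph{$\Lambda$-liftable at $z=(y_0,e_0)\in\R^{d+1}$ for $\pi$} if, for every choice of $(y_i,e_i,v_i,b_i)\in Z_\pi$, $1\le i\le2^d$, there are $X_1,\dots,X_{2^d}$ with
\begin{equation}\label{eq:lift}
\begin{aligned}
\|X_i-X_j\|&\le\Lambda\|y_i-y_j\|&&(0\le i,j\le2^d),\\
|\ip{X_i}{v_i}-\sigma|&\le\Lambda(|e_i-e_0|+b_i)&&(1\le i\le2^d).
\end{aligned}
\end{equation}
This condition is definable because the number of points is fixed.

\begin{lemma}\label{lem:lift}
Fix a sequence $(\pi_k)$ and an ultrafilter $\mathcal U$. Let $T(z)$ be the set of vectors that, for some $\Lambda>0$, are $\Lambda$-liftable at $z$ for $\pi_k$ for $\mathcal U$-most $k$. Then $\R^{d+1}$ is a finite union of embedded $C^1$ manifolds $M$ whose tangent spaces satisfy $T_zM\subset T(z)$ for all $z\in M$.
\end{lemma}
\begin{proof}
Solutions of \eqref{eq:lift} can be added and scaled, so $T(z)$ is a linear subspace. The graph of $T$ is definable by (F2).

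We first show that every definable $C^1$ curve $z=(y_0,e_0):[0,1]\to\R^{d+1}$ satisfies $z'(s)\in T(z(s))$ for some $s$. Let $S(\pi,\Lambda)$ be the set of $s$ for which $z'(s)$ is not $\Lambda$-liftable at $z(s)$ for $\pi$. These sets have at most $J$ components, with $J$ independent of $(\pi,\Lambda)$. For $s\in S(\pi,\Lambda)$ choose a tuple $(y_i,e_i,v_i,b_i)_i$ witnessing the failure, definably in $(\pi,\Lambda,s)$, and let $x_i=\bar x+Ry_i$. Consider the coordinates of $y_i-y_j$ for $0\le i,j\le2^d$, and the functions $e_i-e_0$ and $A\circ x_i$ for $i\ge1$ and $A\in\mathcal A$. Extend them by zero. By Lemma~\ref{lem:log}(i), there is $C_0$, independent of $(\pi,\Lambda)$, such that they all satisfy $|\varphi'|\le C_0|\varphi|$ outside a common set of measure less than $1/J$.

Suppose the assertion fails, and take $\Lambda=C_0$. For $\mathcal U$-most $k$, the set $S(\pi_k,\Lambda)$ contains all of $0,1/J,\dots,1$. It therefore contains an interval of length $1/J$. Choose an interior point of this interval at which the derivative bounds hold and all $g_2\circ x_i$ are differentiable. There the vectors $X_i=y_i'$ satisfy the first line of \eqref{eq:lift}. The rescaled form of \eqref{eq:chainrule} is $|e_i'-\ip{v_i}{y_i'}|\le C_0b_i$. Together with $|e_i'-e_0'|\le C_0|e_i-e_0|$, it gives the second line with $\sigma=e_0'$. This contradicts the choice of the tuple.

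We now decompose any definable subset of $\R^{d+1}$ into manifolds as required, by induction on its dimension. Points need no argument. By cell decomposition it suffices to treat the image of a definable $C^1$ embedding $\Phi$ of an open set $U\subset\R^m$. By what we have shown, the definable set $\{t\in U:\partial_j\Phi(t)\notin T(\Phi(t))\}$ contains no segment parallel to the $j$th axis. So it and its closure have dimension less than $m$. Remove these closures from $U$ for $j=1,\dots,m$. The image of the remainder is a manifold of the required kind, and the induction hypothesis applies to the rest.
\end{proof}

The second test field will force the energy to decrease.

\begin{lemma}\label{lem:euler}
There are $\Lambda,h_0>0$ and $\delta\in(0,\frac12)$ with the following property. Let $0<h<h_0$, and let $(x_i,v_i,b_i)$ be finitely many points of $Z$ with $h/2\le E(x_i)-\zeta\le2h$. Then there are vectors $X_i$ with $\|X_i\|\le h^\delta$ and
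\begin{equation}\label{eq:euler}
\|X_i-X_j\|\le\Lambda\|x_i-x_j\|,\qquad\ip{X_i}{v_i}\ge h/4-\Lambda b_i .
\end{equation}
\end{lemma}
\begin{proof}
By (F3) it suffices to treat tuples of $2^d$ points. Call such a tuple $R$-bad if \eqref{eq:euler} has no solution with $\max_i\|X_i\|\le R$. Let $R(\Lambda,h)$ be the supremum of the $R\in(0,1]$ for which an $R$-bad tuple exists, or $0$ if there is none. Where $R(\Lambda,h)>0$, choose an $R(\Lambda,h)/2$-bad tuple definably in $(\Lambda,h)$.

Apply Lemma~\ref{lem:log}(ii), with parameter $\Lambda$, to the coordinates of $x_i-x_j$ and to the functions $A\circ x_i$. We obtain $C_0$ independent of $\Lambda$ such that they all satisfy $|h\,\partial_h\varphi|\le C_0|\varphi|$ for small $h$. Fix $\Lambda=C_0$. If $R(\Lambda,h)=0$ for all small $h$, we are done. Otherwise it is positive for all small $h$, and we set $X_i=h\,\partial_hx_i$.

The first inequality in \eqref{eq:euler} then holds. Since $E(x_i)-\zeta\in[h/2,2h]$, Lemma~\ref{lem:log}(ii) gives $h\,\partial_hE(x_i)\ge h/4$ for small $h$, and \eqref{eq:chainrule} gives the second inequality. As the tuple is bad, $R(\Lambda,h)<2\max_i\|X_i\|$.

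Each $x_i(h)$ is bounded and definable, so it has a limit as $h\downarrow0$. Lemma~\ref{lem:log}(ii), applied to the coordinates of $x_i(h)-x_i(0+)$, shows that $\|X_i\|=O(h^{2\delta})$ for some $\delta\in(0,\frac12)$. Hence $R(\Lambda,h)<h^\delta$ for small $h$.
\end{proof}

\subsection{Accumulation of the tolerances}
The next result replaces the factor $N$ in \eqref{eq:trivial} by an arbitrarily small power. The proof is a rescaling argument in the style of Simon \cite{Simon}. Its last step uses the idea behind Zygmund's monotonicity criterion \cite{Saks}.

\begin{proposition}\label{prop:key}
For each $\varepsilon\in(0,\frac12]$ there is $K$ such that every $\nu$-chain satisfies \eqref{eq:H} with $H=K\nu$.
\end{proposition}
\begin{proof}
\textbf{Step 1: rescaling.} Suppose not. For each $k$ there is a $\nu_k$-chain for which the least admissible constant $H_k$ in \eqref{eq:H} exceeds $k\nu_k$. Passing to a subchain, we may assume that equality holds for $(i,j)=(0,N_k)$. By \eqref{eq:trivial}, $N_k\ge k\tau_k^\varepsilon$, so $N_k\to\infty$ and $\tau_k\to\infty$. Set
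\[
h_k=\max\{H_k\tau_k^\varepsilon,\ e_0-e_{N_k}\},\qquad\pi_k=\big(x_0,e_0,\sqrt{h_k\tau_k},h_k\big).
\]
Rescale the $k$th chain as in the definition of $Z_{\pi_k}$, and divide $t_i,s_i$ by $\tau_k$. From now on $y_i,e_i,v_i,b_i,t_i,s_i$ denote the rescaled quantities. We have $y_{i+1}=y_i-t_iv_i$, and $(y_i,e_i)$ satisfies \eqref{eq:H} with constant $H_k\tau_k^\varepsilon/h_k\le1$. Consequently $-2\le e_i\le1$ and $c\|y_i\|^2\le3$. Also, by \eqref{eq:trivial},
\begin{equation}\label{eq:bsmall}
c\sum_it_ib_i\le\frac{h_k+N_k\nu_k}{\tau_kh_k}\le\frac1{\tau_k}+\frac1{t_-k\tau_k^\varepsilon}\to0 .
\end{equation}

Fix a free ultrafilter $\mathcal U$. For $t\in[0,1]$ let $i_k(t)=\max\{i:s_i\le t\}$, and let $z(t)=(\gamma(t),e(t))$ be the $\mathcal U$-limit of $(y_{i_k(t)},e_{i_k(t)})$. Let $H\in[0,1]$ be the $\mathcal U$-limit of $H_k\tau_k^\varepsilon/h_k$. Since $s_{i_k(t)}\to t$,
\begin{gather}
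e(t)-e(s)+c\,\frac{\|\gamma(t)-\gamma(s)\|^2}{t-s}\le(t-s)^\varepsilon\qquad(s<t),\label{eq:limit}\\
z(0)=0,\qquad e(1)+c\|\gamma(1)\|^2=H,\qquad\max\{H,-e(1)\}=1.\label{eq:norm}
\end{gather}
We shall prove that
\begin{equation}\label{eq:goal}
e(1)+\|\gamma(1)\|^2\le0 .
\end{equation}
This gives $0\le H\le(1-c)e(1)\le0$, so $H=e(1)=0$, contrary to \eqref{eq:norm}.

\medskip\noindent\textbf{Step 2: an equation for the limit.} Let $T$ be as in Lemma~\ref{lem:lift}. Fix $s<t$ and $(X,\sigma)\in T(z(s))$, with lifting constant $\Lambda$. For $i_k(s)\le i<i_k(t)$, define
\[
K_i=\big\{Y:\|Y-X\|\le\Lambda\|y_i-\gamma(s)\|,\ \ |\ip Y{v_i}-\sigma|\le\Lambda(|e_i-e(s)|+b_i)\big\}.
\]
For $\mathcal U$-most $k$, liftability and (F3) give $X_i\in K_i$ with $\|X_i-X_j\|\le C\Lambda\|y_i-y_j\|$. Note that $X_{i_k(s)}\to X$ along $\mathcal U$. Consider the identity
\[
\sum_i\ip{X_i}{y_{i+1}-y_i}=-\sum_it_i\ip{X_i}{v_i}.
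\]
Apply Lemma~\ref{lem:young} to the left side. On the right side use the definition of $K_i$, the estimate \eqref{eq:bsmall}, and
\[
|e_i-e(s)|\le|e(t)-e(s)|+(t-s)^\varepsilon+o(1),
\]
which holds uniformly in $i$ by \eqref{eq:H}. In the limit we obtain
\begin{equation}\label{eq:flow}
\Big|\Big\langle X,\frac{\gamma(t)-\gamma(s)}{t-s}\Big\rangle+\sigma\Big|\le C\Lambda\big(|e(t)-e(s)|+(t-s)^\varepsilon\big),
\end{equation}
with $C$ and $\Lambda$ independent of $t$.

\medskip\noindent\textbf{Step 3: proof of \eqref{eq:goal}.} Put $a=\gamma(1)$ and $\phi(t)=e(t)+2\ip a{\gamma(t)}-\|a\|^2t$. Then $\phi(0)=0$, and $\phi(1)$ is the left side of \eqref{eq:goal}. Suppose $\phi(1)=2\vartheta>0$, and let $\psi(t)=\phi(t)-\vartheta t$. By \eqref{eq:limit}, $\gamma$ is $\frac12$-H\"older and
\[
\psi(t)-\psi(s)\le C(t-s)^\varepsilon\qquad(s<t).
\]
For $l\in(0,\vartheta)$ let $s(l)=\sup\{t:\psi(t)\le l\}$. The one-sided bound shows that $\psi(s(l))\le l$. Hence $s(l)<1$, and $\psi(t)>l$ for $t>s(l)$. The same bound then gives $\psi(s(l))=l$ and right continuity of $\psi$, hence of $z$, at $s(l)$.

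The times $s(l)$ are distinct. So there are a manifold $M$ from Lemma~\ref{lem:lift} and an uncountable set $S$ of these times with $z(S)\subset M$. Being uncountable, $S$ contains a point $s$ that is a limit of $S$ from the right. Let $t\downarrow s$ within $S$. By \eqref{eq:flow},
\[
\Big\langle X,\frac{\gamma(t)-\gamma(s)}{t-s}\Big\rangle\to-\sigma\qquad\text{for every }(X,\sigma)\in T_{z(s)}M .
\]
In particular, $X=0$ forces $\sigma=0$. Thus $T_{z(s)}M=\{(X,\ip{\bar v}X):X\in V\}$ for a subspace $V\subset\R^d$ and some $\bar v\in V$. Moreover, $P_V(\gamma(t)-\gamma(s))/(t-s)\to-\bar v$, where $P_V$ is the orthogonal projection.

Since $z(t)\to z(s)$ within $M$, the distance from $z(t)-z(s)$ to $T_{z(s)}M$ is $o(\|z(t)-z(s)\|)$. It follows that $\|z(t)-z(s)\|=O(\|P_V(\gamma(t)-\gamma(s))\|)=O(t-s)$, and then that
\[
\frac{z(t)-z(s)}{t-s}\to(-\bar v,-\|\bar v\|^2),\qquad\frac{\phi(t)-\phi(s)}{t-s}\to-\|\bar v+a\|^2\le0 .
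\]
But $\psi(t)>\psi(s)$, so the last quotient exceeds $\vartheta$. This contradiction proves \eqref{eq:goal}.
\end{proof}

\subsection{Global convergence and rate}
Let $\delta$ and $h_0$ be as in Lemma~\ref{lem:euler}. They do not depend on $\varepsilon$.

\begin{lemma}\label{lem:escape}
There are $\vartheta\in(0,\frac14)$ and $C_1>0$ with the following property. If a $\nu$-chain has $h:=e_0-\zeta\in(0,h_0)$, $N\ge C_1h^{2\delta-1}$ and $C_1\nu N^\varepsilon\le h$, then $e_N-\zeta<(1-\vartheta)h$.
\end{lemma}
\begin{proof}
Given $\vartheta\in(0,\frac14)$, a sufficiently large $C_1$ ensures that $K\nu\tau^\varepsilon\le\vartheta h$ and $\nu\le\vartheta h$. Suppose $e_N-\zeta\ge(1-\vartheta)h$. Proposition~\ref{prop:key} and \eqref{eq:trivial} give
\[
\tfrac h2\le e_i-\zeta\le2h,\quad|e_N-e_0|\le\vartheta h,\quad c\|x_N-x_0\|^2\le h\tau,\quad c\sum_it_ib_i\le2\vartheta h\tau/t_- .
\]
Take the vectors $X_i$ of Lemma~\ref{lem:euler}. By Lemma~\ref{lem:young},
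\[
\frac{h\tau}4\le\Lambda\sum_it_ib_i-\sum_i\ip{X_i}{x_{i+1}-x_i}\le C_2\big(h^\delta\sqrt{h\tau}+\vartheta h\tau\big),
\]
where $C_2$ is independent of $\vartheta$ and $C_1$. Fix $\vartheta\le1/(8C_2)$. Then $t_-N\le\tau\le64C_2^2h^{2\delta-1}$, which is impossible if $C_1>64C_2^2/t_-$.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{as:tame} and \eqref{eq:T} hold with $p>1$. Then every bounded sequence generated by Algorithm~\ref{alg} with $\beta_n=0$ converges to a critical point $x^*$. Moreover, there is $\kappa>0$ such that
\[
\|x^n-x^*\|=O(n^{-s}),\qquad|E(x^n)-E(x^*)|=O(n^{-1-2s})
\]
for every $0<s<\min\{\kappa,(p-1)/2\}$.
\end{theorem}
\begin{proof}
Let $\Delta_n=E(x^n)-\zeta$. Take $\varepsilon<p-1$ and set $r=\min\{p-\varepsilon,1/(1-2\delta)\}>1$. Lemma~\ref{lem:chain} and Proposition~\ref{prop:key} give, for large $m$,
\begin{equation}\label{eq:block}
\Delta_n-\Delta_m+c\,\frac{\|x^n-x^m\|^2}{t_+m}\le Cm^{-r}\qquad(m<n\le2m).
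\end{equation}
Summing over the blocks $[2^jm,2^{j+1}m]$ and using $\Delta_n\to0$ shows that $\Delta_m\ge-Cm^{-r}$.

For the upper bound, choose an integer $J$ with $(1-\vartheta)^J\le2^{-r}$. For large $n$ put $N=\lfloor n/(2J)\rfloor$ and $m_j=n-(J-j)N$ for $0\le j\le J$, so that $n/2\le m_0<n$. Since $r(1-2\delta)\le1$ and $r\le p-\varepsilon$, there is $A$ independent of $n$ such that Lemma~\ref{lem:escape} applies to $x^{m_j},\dots,x^{m_{j+1}}$ whenever $\Delta_{m_j}>An^{-r}$. If this holds for all $j<J$, then
\[
n^r\Delta_n\le(n/2)^r\Delta_{m_0}\le m_0^r\Delta_{m_0}.
\]
If it fails for some $j$, then \eqref{eq:block} gives $n^r\Delta_n\le A+2^rC$. By strong induction $n^r\Delta_n$ is bounded above. Hence $|\Delta_n|=O(n^{-r})$.

Now \eqref{eq:block} yields $\|x^n-x^m\|\le Cm^{-(r-1)/2}$ for $m<n\le2m$. These bounds are summable over dyadic blocks, so $x^n$ converges to some $x^*$ at the rate $O(n^{-(r-1)/2})$. By Lemma~\ref{lem:lyap}, $x^*$ is critical and $E(x^*)=\zeta$. Since $\varepsilon$ may be arbitrarily small, the rates follow with $\kappa=\delta/(1-2\delta)$.
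\end{proof}

\begin{remark}
In the SCAD-regularized least squares problem of \cite{WS}, $f$ is quadratic, $g_1=\mu\|\cdot\|_1$ and $g_2$ is piecewise quadratic. Hence bounded runs of pBBDCA on this problem converge with, for example, $\nu_n=(n+1)^{-1.1}$.
\end{remark}

\section{Sharpness of the Thresholds}\label{sec:sharp}
In this section $\beta_n=0$. A tolerance of order $y^2$ can sustain an oscillation of amplitude $y$ across a valley. We convert this oscillation into a drift along the valley. The drift has order $y^2$ for isotropic $g_1$. For other $g_1$, changing $\alpha_n$ also turns the direction $d^n$, and the drift has order $|y|$.

\begin{lemma}\label{lem:control}
Let $(y,J,Y)\in\R\times\R\times\R^{d-2}$ be local coordinates centered at a point, and write $r=\|(y,J,Y)\|$. Let $m\in\{1,2\}$, $\frac13<a<\frac23$ and $b>1$. Suppose that near this point, when $y\neq0$, the algorithm can be made to perform either of the following moves:
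\begin{align*}
\text{contraction:}&\quad y^+=(a+O(r))y,&J^+-J&=O(r)|y|^m,\\
\text{expansion:}&\quad y^+=(-b+O(r))y,&J^+-J&=(1+O(r))\sgn(y)|y|^m.
\end{align*}
Suppose each move has $Y^+-Y=O(|y|^{2m})$ and consists of at most two iterations, with steps $O(|y|)$ and tolerances $O(y^2)$. Then there is a bounded nonconvergent run with $\nu_n=O(n^{-2/m})$.
\end{lemma}
\begin{proof}
Fix a small $r_0>0$ and then a large integer $j_0$. Start at $(j_0^{-1/m},0,0)$ and perform cycles $j=j_0,j_0+1,\dots$. Cycle $j$ begins with two expansions if $J\sgn(y)>-r_0$, and with one expansion otherwise. It continues with contractions until $|y|\le(j+1)^{-1/m}$.

As long as $r\le2r_0$, induction shows that cycle $j$ starts with $\frac13j^{-1/m}\le|y|\le j^{-1/m}$. Its number of moves is therefore bounded in terms of $b$ alone. A cycle with two expansions preserves $\sgn(y)$ and changes $J\sgn(y)$ by $(1-b^m+O(r_0))|y|^m$, which is negative and of exact order $1/j$. A cycle with one expansion reverses $\sgn(y)$ and changes $J$ by $O(1/j)$. Hence
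\[
|J|\le r_0+O(1/j_0),\qquad|y|=O(j_0^{-1/m}),\qquad\|Y\|=O\Big(\sum_{j\ge j_0}j^{-2}\Big),
\]
so the bound $r\le2r_0$ persists. Since $\sum1/j=\infty$, each of $J\le-r_0$ and $J\ge r_0$ occurs infinitely often. Finally, iterations in cycle $j$ have index $n=O(j)$ and tolerance $O(j^{-2/m})$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $d\ge2$, $p>0$, and let $g_1:\R^d\to\R$ be convex and semialgebraic. Set $p_*=1$ if $g_1$ is piecewise isotropic and $p_*=2$ otherwise. The following are equivalent.
\begin{itemize}
\item[\rm(i)] $p>p_*$.
\item[\rm(ii)] For all semialgebraic $f,g_2$ as in \eqref{eq:E} and all admissible parameters, every bounded run of Algorithm~\ref{alg} with $\beta_n=0$ and $\nu_n=O(n^{-p})$ converges.
\end{itemize}
If $p\le p_*$, then {\rm(ii)} fails even with $f$ convex and $E$ coercive with Lipschitz gradient.
\end{theorem}
\begin{proof}
Theorems~\ref{thm:KL} and~\ref{thm:main} show that (i) implies (ii). It remains to construct a nonconvergent run for $p=p_*$.

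Let $E_0$ be coercive and semialgebraic with Lipschitz gradient. Set $f=E_0+\Lambda\|x\|^2$ and $g_2=g_1+\Lambda\|x\|^2$, with $\Lambda$ so large that $f$ is convex. Then $E=E_0$. Using a $C^2$ semialgebraic cutoff, it suffices to specify $E_0$ near one point. We translate that point to the origin. In both cases below, $g_1$ is $C^4$ near $0$ and $\nabla E(0)=0$. At $x$ near $0$, monotonicity of $\partial g_1$ shows that the proximal point $u$ satisfies $\|u-x\|\le\alpha\|\nabla E(x)\|$. Its optimality condition then gives
\begin{equation}\label{eq:dir}
u-x=-\big(\alpha^{-1}I+\nabla^2g_1(x)\big)^{-1}\nabla E(x)+O(\|\nabla E(x)\|^2),
\end{equation}
with no remainder if $g_1$ is quadratic near $0$. The tolerance $C\|\nabla E(x)\|^2$, with $C$ large, makes $\lambda=1$ acceptable.

Let $\mathbf e$ be the first coordinate vector and $M_\alpha(x)=(\alpha^{-1}I+\nabla^2g_1(x))^{-1}\mathbf e$. Once the coordinates are fixed, take $\alpha_{\max}=1$ and choose $k>0$ and $\alpha_{\min}\in(0,1)$ so that
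\[
k\ip{\mathbf e}{M_1(0)}=4,\qquad k\ip{\mathbf e}{M_{\alpha_{\min}}(0)}=\tfrac12 .
\]
A contraction will be a full step with $\alpha_{\min}$, and an expansion a full step with $\alpha_{\max}$.

\medskip\noindent\textbf{Case 1: $g_1$ is piecewise isotropic.} Place the origin in an open set on which $g_1$ is a single quadratic. Write $x=(y,z,Y)$ and take $E=\frac k2(y^2+zy|y|)$ near $0$. By \eqref{eq:dir}, the steps are
\[
-\tau\big(y+z|y|,\ y|y|/2,\ 0\big),\qquad\tau\in\{\tfrac12,4\}.
\]
For $\tau=\frac12$, the increments of $z$ and $y|y|$ are $-\frac14y|y|$ and $(-\frac34+O(r))y|y|$. For $\tau=4$, they are $-2y|y|$ and $(-10+O(r))y|y|$. So Lemma~\ref{lem:control} applies with $J=(3z-y|y|)/4$, $a=\frac12$, $b=3$ and $m=2$.

\medskip\noindent\textbf{Case 2: $g_1$ is not piecewise isotropic.} The function $g_1$ is $C^4$ on a dense open set with finitely many components. Suppose that $\nabla^2g_1=\mu(x)I$ throughout this set. Then $\partial_i\mu=\partial_j(\partial_i\partial_jg_1)=0$ for $j\ne i$, so $\mu$ is constant on each component. By continuity $g_1$ would be piecewise isotropic. We may therefore choose the origin and orthonormal axes so that $\mathbf e$ is not an eigenvector of $\nabla^2g_1(0)$. Then $M_1(0)$ and $M_{\alpha_{\min}}(0)$ are not parallel.

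Write $x=(y,z)\in\R\times\R^{d-1}$ and take $E=\frac k2y^2$ near $0$. Define $C^2$ maps $N_\alpha$ by requiring $M_\alpha(0,z)$ to be parallel to $(1,N_\alpha(z))$. By \eqref{eq:dir}, the two moves multiply $y$ by $\frac12+O(\|x\|)$ and $-3+O(\|x\|)$, and
\[
z^+-z=(y^+-y)N_\alpha(z)+O(y^2).
\]
Put $\hat z=z-yN_{\alpha_{\min}}(z)$ and $W=N_1-N_{\alpha_{\min}}$, so that $W(0)\neq0$. A contraction changes $\hat z$ by $O(y^2)$. An expansion changes it by $(y^+-y)W(\hat z)+O(y^2)$. The flow-box theorem gives $C^2$ coordinates $(J,Y)=\Psi(\hat z)$ with $\Psi(0)=0$ and $D\Psi\,W=(-\frac14,0)$. Lemma~\ref{lem:control} now applies with $a=\frac12$, $b=3$ and $m=1$.
\end{proof}

Theorem~\ref{thm:sharp} leaves $\alpha_n$ free. The exponents in Theorems~\ref{thm:KL} and~\ref{thm:main} cannot be lowered for the BB rule either.

\begin{proposition}
With the rule \eqref{eq:BB}, there are bounded nonconvergent runs in $\R^2$, for smooth convex semialgebraic $f,g_1,g_2$ and coercive $E$, in each of the following cases: {\rm(i)} $g_1=0$ and $\nu_n=O(n^{-1})$; {\rm(ii)} $g_1$ is quadratic and $\nu_n=O(n^{-2})$.
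\end{proposition}
\begin{proof}
Take $\eta=1/10$.

(i) Use the data of Case~1 with $g_1=0$ and $k=4$, and make $f$ strongly convex with modulus at least $1$. Take $\alpha_0=\alpha_{\min}=1$, $\alpha_{\max}=2$ and $\rho=1/8$. The quotient \eqref{eq:BB} is at most $1$, so $\alpha_n=1$ for all $n$. Near the origin, the tolerance $Cy^2$ gives $\lambda_n=1$ and the tolerance $0$ gives $\lambda_n=1/8$. These are the two moves of Case~1.

(ii) Let
\[
f=10(y+2z)^2+(|z|-1)_+^2,\qquad g_1=4(y+z)^2,\qquad g_2=10(y+2z)^2+4(y+z)^2-\tfrac12y^2 .
\]
The quadratic $g_2$ is convex because $\frac12y^2\le4(y+z)^2+(y+2z)^2$. Also $E=\frac12y^2+(|z|-1)_+^2$. Take $\alpha_{\min}=1/8$, $\alpha_0=\alpha_{\max}=5$ and $\rho=1/5$. Near the origin the directions are
\[
-\tfrac{5y}{81}(41,-40)\quad(\alpha=5),\qquad-\tfrac y{24}(2,-1)\quad(\alpha=\tfrac18).
\]
After the first, \eqref{eq:BB} equals $3281/30420<1/8$. After the second, its denominator vanishes. So $\alpha_n$ alternates between $5$ and $1/8$, and we treat each such pair of iterations as a move. In the second iteration use tolerance $0$, which gives $\lambda_n=1$. In the first, tolerance $0$ gives $\lambda_n=1/5$ and tolerance $2y^2$ gives $\lambda_n=1$. With $J=(266z+250y)/39$, the two resulting moves are exactly
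\[
(y,J)\mapsto\big(\tfrac{110}{243}y,\ J\big),\qquad(y,J)\mapsto\big(-\tfrac{341}{243}y,\ J+y\big).
\]
Lemma~\ref{lem:control} applies with $m=1$.
\end{proof}

\begin{remark}\label{rem:length}
The length can be infinite in Theorem~\ref{thm:main}. Take $E=f=y^2/2$ on $\R$, $g_1=g_2=0$, $\alpha_n=4$, $\rho=1/8$ and $\eta=1/10$. The tolerances $0$ and $6y^2$ give the moves $y\mapsto y/2$ and $y\mapsto-3y$. Run the cycles of Lemma~\ref{lem:control} with $m=1$, always using two expansions. Then $\nu_n=O(n^{-2})$, while cycle $j$ has length at least $1/j$.
\end{remark}

\section{Conclusion}\label{sec:end}
The spectral proximal DC algorithm converges without smoothness of either convex component and without eventual monotonicity. For semialgebraic problems with finite $g_1$ and $d\ge2$, the admissible polynomial tolerances are determined by $g_1$ alone: $p>1$ if it is piecewise isotropic, and $p>2$ otherwise. We have not treated extrapolation in the range $1<p\le2$, or logarithmic refinements of the two thresholds.

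\end{document}
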